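\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\val}{\mathrm{v}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

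\title{Price manipulation that leaves the law of the order book unchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a symmetric, irreducible, finite-state Queue-Reactive order book in discrete time. One trader accounts for a share $\theta\in(0,1)$ of the new orders, and the other participants follow the prior. The trader has no information on the asset. She may change her strategy, provided that the anonymous order-by-order feed keeps exactly the law of the prior, so that no test on this feed has any power against her. We assume that orders have a lasting price impact, and that some new order changes the expected execution of a resting one. We prove that her optimal expected gain over $T$ periods, net of a quadratic penalty on the final inventory, is equivalent to $\frac{4(\sqrt2-1)}{3\sqrt\pi}\,a\sigma T^{3/2}$, whereas her ordinary behavior earns $O(T)$. Here, $\sigma$ is the volatility due to the order flow, and $a>0$ is the largest speed at which inventory can be acquired without changing the law of the feed. If inventories beyond $I^*$ are quadratically penalized, her long-run gain per period is equivalent to $\frac{2\Gamma(3/4)}{\Gamma(1/4)}\,\sigma\sqrt{aI^*}$ as $I^*\to\infty$. We also obtain the exact $T^{3/2}$ constant when the feed may deviate from the prior by a fixed relative entropy.
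\end{abstract}

\section{Introduction}

Statistical models of the order book are calibrated on anonymous data, and are accepted when they reproduce the statistics of these data. Surveillance based on public data follows the same logic, since it looks for order flows that depart from their usual behavior. In both cases, one hopes that a market which looks normal is a market in which nobody is making large gains by moving the price.

This hope is put to the test by the work of Baradel, Bouchard, Evangelista and Mounjid \cite{BBEM}, who build a market out of agents that optimize against a Queue-Reactive prior \cite{CdL,HLR}. They observe that their optimal market maker comes close to manipulating the price, as some of his orders only serve to push it in the direction of his inventory. They also propose, as a next step, to check whether the interactions of the agents give back the statistics of the prior. These two points suggest a question. Suppose that the check succeeds in the strongest possible sense: the whole feed has exactly the law of the prior. How much can an agent still gain from manipulation?

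We give an asymptotically exact answer for finite, irreducible and symmetric priors in discrete time. A trader is responsible for an arbitrarily small share $\theta$ of the calibrated flow, and the other participants do not change their behavior. We call her strategy \emph{invisible} if it leaves the law of the feed unchanged. Two numbers govern the problem. The first one, $\sigma^2$, is the part of the long-run variance of the price that comes from the types of messages she can send. The second one, $a$, is the largest mean speed at which an invisible strategy can acquire inventory. If both are positive, we show that the best invisible strategy earns
\begin{align}
&\frac{4(\sqrt2-1)}{3\sqrt\pi}\;a\,\sigma\,T^{3/2}\,(1+o(1))&&\text{over $T$ periods, without inventory limit,}\label{eq:intro1}\\
&\frac{2\,\Gamma(3/4)}{\Gamma(1/4)}\;\sigma\sqrt{a\,I^*}\,(1+o(1))&&\text{per period in the long run, with a large inventory limit $I^*$.}\label{eq:intro2}
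\end{align}
The final liquidation and the inventory limit are enforced by quadratic penalties. By comparison, capturing the spread brings a bounded amount per period, whatever the inventory limit. The constants $a$ and $\sigma$ are positive, for every $\theta$, in a class of two-queue models that contains the discrete-time version of the numerical prior of \cite{BBEM}. We also determine how the constant in \eqref{eq:intro1} increases when a relative entropy $h$ between the feed and the prior is tolerated.

The gain comes from two secrets. First, the trader knows which resting orders are hers. She can, for instance, improve the bid more readily when the order she overtakes belongs to somebody else, and less readily when it is her own. The public frequencies do not change, but her inventory acquires a drift. Second, she can toss in advance the coins that will bias her future orders. For an observer these biases average out exactly. For her, they amount to knowing the future path of a random walk of volatility $\sigma$ that drives the price. She thus faces the problem of an investor who knows a whole Brownian path and trades at a speed at most $a$. We prove that no invisible strategy does better at the leading order, and we solve this Brownian problem.

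\vspace{2mm}

Our results connect two lines of work. The first one studies the gains of manipulation without constraining the law of what is observed, see \cite{AG,Gatheral,HS} for trade-based manipulation and \cite{CJW,TDLD} for spoofing in order books. The second one studies agents who hide. In the model of Kyle \cite{Kyle} and Back \cite{Back}, the insider leaves the law of the total order flow unchanged, and \c{C}etin and Xing \cite{CX} construct such inconspicuous strategies for point processes. This is the closest earlier work, and our way of steering the price is a variant of their bridges and of the splitting of Aumann and Maschler \cite{AM}. However, their insider is given information on an exogenous liquidation value, at which her position is settled. Our trader manufactures her information, and has to open and close her position invisibly in the book itself. That an agent can profit from a secret of his own making also appears in \cite{FH}, where trades are disclosed, and in \cite{Taub}, where a shareholder acts on the fundamental value. Among recent works, Bonart \cite{Bonart} derives restrictions on linear impact laws from the requirement that prices remain diffusive, and Xu et al.\ \cite{Xu} study collusion that preserves competitive marginal distributions. Entropy constraints on a hidden agent are classical in covert communication \cite{BGT}, see also \cite{covertMDP} for Markov decision processes. Finally, trading with foresight is studied in \cite{Loch} under proportional costs and in \cite{BDR} under temporary impact. To our knowledge, neither the existence of exactly invisible superlinear gains in an order book nor the laws \eqref{eq:intro1}--\eqref{eq:intro2} have been obtained before.

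\vspace{2mm}

The paper is organized as follows. Section \ref{sec:book} describes the order book and the prior. The control problem of the trader and the two main theorems are stated in Section \ref{sec:control}. The limiting Brownian problem is solved in Section \ref{sec:brown}. Section \ref{sec:upper} bounds the gains of all admissible strategies, and Section \ref{sec:lower} constructs strategies that reach these bounds.

\section{The order book and the prior}\label{sec:book}

Time is discrete, and at most one message reaches the exchange in each period. The public state $X_n$ takes values in a finite set. It lists the orders resting at finitely many levels around the mid-price $P_n$, with their sizes and ranks but without their owners. It may also contain a finite memory of the past. A resting order is called \emph{submitted} if it entered the book as a limit order, as opposed to the volume that appears when a queue is regenerated. We write $\Oc(x)$ for the set of submitted orders resting in the state $x$.

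The finite set $\Mc(x)$ of messages that are possible in the state $x$ is made of:
\begin{itemize}
\item the empty message $0$;
\item a set $\Nc(x)$ of new orders, limit or aggressive, of various sizes;
\item cancellations $c_j$ of some, possibly none, of the orders $j\in\Oc(x)$;
\item possibly some exogenous messages, such as news or cancellations of regenerated volume.
\end{itemize}
We denote by $\Sc(x)\subset\Mc(x)$ the set of messages of the first three kinds.

After a message $m$, a finitely valued variable $\epsilon$ is drawn according to a law $\lambda(\cdot|x,m)$. It accounts for the regeneration of the queues. The triple $(x,m,\epsilon)$ determines the next state and the increment of the mid-price. For each order of $\Oc(x)$, and for $m$ if it is a new order, it also determines the executed volume, the execution prices relative to the mid-price, and the place of the order in the next state if it is still there. Executed volumes are counted positively for buy orders and negatively for sell orders, and no order executes more than its size. Orders that leave the recorded levels are withdrawn.

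The \emph{feed} is the sequence $(m_n,\epsilon_n)_{n\ge1}$. It determines $(X,P)$ and the fate of every order. The \emph{prior} $\P$ is the law of the feed when $m_{n+1}$ is drawn from $\beta(\cdot|X_n)$, where $\beta(\cdot|x)$ is a probability that charges every element of $\Mc(x)$. In particular, $\beta(0|x)>0$.

\begin{Assumption}\label{ass:main}
\begin{enumerate}[\rm (i)]
\item Under $\P$, the chain $X$ is irreducible. It starts from a state $x_\circ$ such that $\Oc(x_\circ)=\emptyset$.
\item The model is invariant under a reflection that exchanges the bid and the ask. This reflection fixes $x_\circ$, preserves $\beta$, $\lambda$, the kinds of messages and the matching rule, and changes the signs of price increments and executed volumes.
\end{enumerate}
\end{Assumption}

This assumption is in force throughout the paper. We let $\pi$ be the invariant law of $X$ and set $\tau:=\min\{n\ge1:X_n=x_\circ\}$. The successive returns to $x_\circ$ cut the feed into \emph{cycles}. Under $\P$, they are i.i.d.\ and their lengths have exponential tails.

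By symmetry, the stationary mean of the price increments is zero. Hence, Poisson's equation gives a unique function $w$ such that $w(x_\circ)=0$ and
$$
\hat P_n:=P_n+w(X_n)
$$
is a $\P$-martingale. It is a micro-price in the sense of \cite{Stoikov}. By uniqueness, $w$ is odd under the reflection. The long-run impact of a message is
$$
D(x,m):=\E[\hat P_{n+1}-\hat P_n\,|\,X_n=x,\ m_{n+1}=m].
$$
Let $\bar D(x)$ be the mean of $D(x,\cdot)$ under $\beta(\cdot|x)$ conditioned on $\Sc(x)$. We set
\begin{equation}\label{eq:sigma}
\xi(x,m):=\big(D(x,m)-\bar D(x)\big)\1_{\{m\in\Sc(x)\}},\qquad
\sigma^2:=\sum_{x,m}\pi(x)\beta(m|x)\xi(x,m)^2,
\end{equation}
as well as $\xi_n:=\xi(X_{n-1},m_n)$ and $S_n:=\xi_1+\dots+\xi_n$. Thus, $\sigma>0$ if and only if, in some state, a new order or a cancellation $c_j$ does not have the same long-run impact as the empty message.

\begin{Remark}\label{rem:S}
We have $\sum_m\beta(m|x)\xi(x,m)=0$, and $D(x,\cdot)-\xi(x,\cdot)$ is constant on $\Sc(x)$. Hence, $S$ and $\hat P-S$ are orthogonal $\P$-martingales with bounded increments. We extend discrete-time processes to real times by linear interpolation, and write $\|\cdot\|$ for the uniform norm. By the martingale invariance principle, $y^n:=(S_{nt}/\sqrt n)_{t\le M}$ converges in law to $\sigma B$ for every $M$ and from every initial state, where $B$ is a standard Brownian motion. By Azuma's maximal inequality, $\sup_n\E[e^{c\|y^n\|^2}]<\infty$ for some $c>0$ depending on $M$.
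\end{Remark}

\begin{Example}[Two-queue models]\label{ex:two}
Only the best bid and ask queues are recorded. They are served in time priority, their sizes lie in $\{1,\dots,q^*\}$, and the spread is one or two ticks. Prices move only when a queue is depleted or when a limit order is placed inside the spread. In the latter case, the former queue on that side leaves the recorded book. The empty message changes nothing. Besides Assumption \ref{ass:main}, we require that:
\begin{enumerate}[\rm (a)]
\item the joint law of the next spread, queue sizes and price increment depends only on the current spread and queue sizes;
\item in every state and on each side, an aggressive order is possible, a limit order of size one is possible if the queue is shorter than $q^*$, and an order inside the spread is possible if the spread is two ticks;
\item in $x_\circ$, the spread is two ticks and the queues are shorter than $q^*$.
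\end{enumerate}
The prior of \cite[Section 3.6]{BBEM} is of this type, once it is uniformized in time and restricted to the states accessible from $x_\circ$. There, $q^*=12$, and one can take for $x_\circ$ the book in which both queues have just been regenerated with $10$ units.
\end{Example}

\section{The trader's optimal control problem}\label{sec:control}

\subsection{Strategies and state dynamics}

Fix $\theta\in(0,1)$. The flow is shared between the trader and the other participants, whom we call the crowd. The trader owns a subset $O_n$ of $\Oc(X_n)$. Her information $\Fc_n$ consists of the feed up to time $n$, of the list of messages that were hers, and of her private random draws, some of which may be made at time $0$.

Given $\Fc_n$, with $(X_n,O_n)=(x,o)$, the crowd sends the message $m\ne0$ with probability
$$
\gamma(m|x,o):=
\begin{cases}
(1-\theta)\beta(m|x)&\text{if } m\in\Nc(x),\\
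\beta(m|x)\1_{\{j\notin o\}}&\text{if } m=c_j,\\
\beta(m|x)&\text{if $m$ is exogenous.}
\end{cases}
$$
When the crowd is silent, the trader may send one message. A strategy $\phi$ thus specifies $\Fc_n$-measurable numbers $u(m)\ge0$, for $m\in\Nc(x)$ and for $m=c_j\in\Mc(x)$ with $j\in o$, such that $\sum_m u(m)\le 1-\sum_m\gamma(m|x,o)$. She sends $m$ with probability $u(m)$, and the message is $0$ with the remaining probability. In all cases, $\epsilon$ is drawn from $\lambda$. We write $\P^\phi$ and $\E^\phi$ for the resulting probability and expectation.

Her ordinary behavior, on which the prior has been calibrated, is the \emph{reference strategy}
\begin{equation}\label{eq:ref}
u(m)=\theta\beta(m|x)\ \text{ for } m\in\Nc(x),\qquad u(c_j)=\beta(c_j|x)\ \text{ for } j\in o.
\end{equation}

\begin{Remark}\label{rem:ref}
Under \eqref{eq:ref}, the next message has law $\beta(\cdot|x)$ whatever $o$ is, and a new order is hers with probability $\theta$. Hence, if she switches to the reference strategy at a stopping time, the subsequent feed follows the prior, and the subsequent orders are hers with probability $\theta$, independently of each other and of the feed.
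\end{Remark}

Her inventory $I_n$ is the sum of the signed volumes executed by her orders. As in \cite{BBEM}, she may trade against her own orders, in which case the two volumes cancel. Her wealth $W_n$ is her cash plus $I_nP_n$, minus a fee $\varrho\ge0$ per message. We take $I_0=W_0=0$. Since the model is finite, there is a constant $C_0$ such that
\begin{equation}\label{eq:bounded}
|I_{n+1}-I_n|+|P_{n+1}-P_n|+|W_{n+1}-W_n-I_n(P_{n+1}-P_n)|\le C_0.
\end{equation}
Below, $C$ denotes constants that may depend on the model and on fixed auxiliary parameters, but never on the horizon, on the inventory limit or on the strategy.

\subsection{The optimal control problem}

Fix $\kappa>0$. Given a horizon $T$ and an inventory limit $I^*\in\N\cup\{\infty\}$, the net gain of the trader is
$$
J_T:=W_T-\kappa I_T^2-\kappa\sum_{n<T}\big((|I_n|-I^*)^+\big)^2 .
$$
The terminal penalty prevents her from valuing a large final position at a price that she has pushed herself.

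Let $\Ent_T(\phi)$ be the relative entropy, with respect to the prior, of the law of the first $T$ periods of the feed under $\P^\phi$. We say that $\phi$ is \emph{invisible} if $\Ent_\infty(\phi)=0$, that is, if the whole feed has law $\P$. Any test based on the feed then rejects with the same probability as under the reference strategy. For $h\in[0,\infty)$, we set
$$
\val(T,I^*,h):=\sup\big\{\E^\phi[J_T]:\ \Ent_T(\phi)\le h\big\}.
$$
By Remark \ref{rem:ref}, switching to the reference strategy at $T$ makes $\Ent_\infty$ equal to $\Ent_T$. We can therefore replace $\Ent_T$ by $\Ent_\infty$ in this definition.

\subsection{The invisible trading speed}

The trader owns no order at the beginning of a cycle, because $\Oc(x_\circ)=\emptyset$. We say that a strategy for one cycle is invisible if the feed up to $\tau$ has the same law as under $\P$, and we define
\begin{equation}\label{eq:a}
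a:=\sup\big\{\E^\phi[I_\tau]/\E[\tau]:\ \phi\text{ is an invisible strategy for one cycle}\big\}.
\end{equation}
By symmetry, the reference strategy gives $\E^\phi[I_\tau]=0$, so that $0\le a\le C_0$. We shall see in the proof of Lemma \ref{lem:speed} that $a$ is a limit of values of finite linear programs.

For $j\in\Oc(x)$, let $f_j(x,m)$ be the expected signed volume that the order $j$ will execute under the prior, given that the state is $x$ and that the next message is $m$.

\begin{Proposition}\label{prop:a}
Assume that $f_j(x,m)\ne f_j(x,0)$ for some state $x$, some $j\in\Oc(x)$ and some $m\in\Nc(x)$. Then, there are $c,C>0$, which do not depend on $\theta$, such that $c\,\theta(1-\theta)\le a\le C\theta$.
\end{Proposition}

\begin{proof}
Let $p>0$ be the prior probability that a cycle visits $x$, and set $\delta:=\beta(m|x)\wedge\beta(0|x)$. The trader plays \eqref{eq:ref}, except at the first visit to $x$, where she takes
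$$
u(m)=\theta\beta(m|x)+\delta\,(\1_{\{j\in O\}}-\theta),
$$
$O$ being her current holdings. This is admissible by the choice of $\delta$. Given the feed up to this visit, the variables $\1_{\{i\in O\}}$, $i\in\Oc(x)$, are independent with mean $\theta$. The next message therefore has law $\beta(\cdot|x)$ given the feed, and the strategy is invisible by Remark \ref{rem:ref}.

The modification moves a probability $\delta(\1_{\{j\in O\}}-\theta)$ from the event that nothing is sent to the event that she sends $m$. By Remark \ref{rem:ref}, the conditional means of $I_\tau$ on these two events differ by
$$
\sum_{i\in\Oc(x)}\1_{\{i\in O\}}\big(f_i(x,m)-f_i(x,0)\big)
$$
plus a constant, which accounts for $m$ itself and for later orders. Multiplying by $\delta(\1_{\{j\in O\}}-\theta)$ and taking expectations, we obtain
$$
\E^\phi[I_\tau]=p\,\delta\,\theta(1-\theta)\big(f_j(x,m)-f_j(x,0)\big).
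$$
This strategy or its reflection gives the lower bound.

Under any invisible strategy, the mean number of new orders in a cycle is $\E[\sum_{n<\tau}\beta(\Nc(X_n)|X_n)]$, and the crowd accounts for a fraction $1-\theta$ of it. The trader thus sends at most $\theta\E[\tau]$ orders on average. Their sizes are bounded, which gives the upper bound.
\end{proof}

\begin{Corollary}\label{cor:two}
In the models of Example \ref{ex:two}, $\sigma>0$, and $a>0$ for every $\theta\in(0,1)$.
\end{Corollary}

\begin{proof}
Let $x$ be obtained from $x_\circ$ by adding a limit order $j$ of size one at the bid. Successive aggressive orders can execute $j$, so that $f_j(x,0)>0$. If $m$ is a buy order inside the spread, then $f_j(x,m)=0$. Proposition \ref{prop:a} applies.

By (a) and the uniqueness in Poisson's equation, $w$ is a function of the spread $s$ and of the two queue sizes. Suppose that $\sigma=0$. Then, $D(x,m)=D(x,0)=0$ for all $x$ and all $m\in\Nc(x)$. Filling both queues with unit limit orders, which do not move the price, shows that $w(x)=w(s,q^*,q^*)$. This is zero since $w$ is odd. But then an order inside the spread has an impact of half a tick, a contradiction.
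\end{proof}

\subsection{Asymptotics of the value function}

We introduce
$$
\Xi:=\min_{c\in\R}\int_0^1|B_t-c|\,dt,\qquad \Lambda(t):=\log\E[e^{t\Xi}],\qquad \Psi(h):=\inf_{t>0}\frac{h+\Lambda(t)}{t}.
$$

\begin{Theorem}\label{thm:horizon}
Let Assumption \ref{ass:main} hold, and assume that $a>0$ and $\sigma>0$. Then, for every $h\in[0,\infty)$,
$$
\lim_{T\to\infty}\frac{\val(T,\infty,h)}{T^{3/2}}=a\,\sigma\,\Psi(h).
$$
Moreover,
\begin{equation}\label{eq:Psi}
\Psi(0)=\frac{4(\sqrt2-1)}{3\sqrt\pi}\approx0.312\qquad\text{and}\qquad \sqrt{h/6}\le\Psi(h)\le\Psi(0)+\sqrt{h/6}.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm:limit}
Let the conditions of Theorem \ref{thm:horizon} hold, and set $K:=2\Gamma(3/4)/\Gamma(1/4)\approx0.676$. Then,
$$
\lim_{I^*\to\infty}\ \liminf_{T\to\infty}\frac{\val(T,I^*,0)}{T\sqrt{I^*}}
=\lim_{I^*\to\infty}\ \limsup_{T\to\infty}\frac{\val(T,I^*,0)}{T\sqrt{I^*}}=K\,\sigma\sqrt a .
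$$
This limit is reached by invisible strategies that depend on $I^*$ but not on $T$.
\end{Theorem}

\begin{proof}[Proof of Theorems \ref{thm:horizon} and \ref{thm:limit}]
The statements \eqref{eq:Psi} are in Proposition \ref{prop:F1}, the upper bounds in Proposition \ref{prop:upper}, and the lower bounds in Proposition \ref{prop:lower}.
\end{proof}

\begin{Remark}
The limits depend neither on the fee $\varrho$ nor on the penalty $\kappa$. The share $\theta$ enters only through $a$. Under the condition of Proposition \ref{prop:a}, the two limits are thus of order $\theta$ and $\sqrt\theta$ respectively, as $\theta\to0$.
\end{Remark}

\section{The limiting Brownian problem}\label{sec:brown}

Let $M>0$. For a continuous path $y$ on $[0,M]$ with $y(0)=0$ and a Lipschitz path $i$, we define the integral of $i$ with respect to $y$ by
$$
\langle i,y\rangle:=i(M)y(M)-\int_0^M y(t)\,i'(t)\,dt .
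$$
We let $\Ic_M$ be the set of paths such that $|i|\le1$, $|i'|\le1$ and $i(0)=i(M)=0$, and we set
$$
F_M(y):=\max_{i\in\Ic_M}\langle i,y\rangle .
$$
The map $i\mapsto\langle i,y\rangle$ is continuous for the uniform norm on sets of uniformly Lipschitz paths, so that the maximum is attained. The functional $F_M$ is non-negative and $M$-Lipschitz.

\begin{Proposition}\label{prop:F1}
We have $F_1(B)=\Xi$ and $\Psi(0)=\E[\Xi]$, and \eqref{eq:Psi} holds.
\end{Proposition}

\begin{proof}
For $M=1$, the constraint $|i|\le1$ is not binding. It is optimal to take $i'=1$ on the half of $[0,1]$ on which $B$ is the lowest, and $i'=-1$ on the other half. If $q_\alpha$ is the $\alpha$-quantile of the occupation measure of $B$ on $[0,1]$, this gives
$$
F_1(B)=\int_{1/2}^1q_\alpha\,d\alpha-\int_0^{1/2}q_\alpha\,d\alpha=\int_0^1|B_t-q_{1/2}|\,dt=\Xi .
$$
By the identity of Dassios \cite{Dassios}, $q_\alpha$ has the law of $\max_{[0,\alpha]}B+\min_{[0,1-\alpha]}\tilde B$, where $\tilde B$ is an independent Brownian motion. Hence, $\E[q_\alpha]=\sqrt{2/\pi}\,(\sqrt\alpha-\sqrt{1-\alpha})$, and integrating gives $\E[\Xi]=4(\sqrt2-1)/(3\sqrt\pi)$. By convexity, $\Psi(0)=\Lambda'(0)=\E[\Xi]$.

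Finally, $\Xi$ is the supremum of a centered Gaussian family whose largest variance is $\int_0^1(t\wedge(1-t))^2dt=1/12$. Keeping only the corresponding member of the family on the one hand, and using Gaussian concentration on the other hand, we get $t^2/24\le\Lambda(t)\le t\,\E[\Xi]+t^2/24$ for $t>0$. The bounds on $\Psi(h)$ follow.
\end{proof}

\begin{Proposition}\label{prop:FM}
As $M\to\infty$, $\E[F_M(B)]=KM+O(\sqrt M)$.
\end{Proposition}

\begin{proof}
\emph{Step 1: decomposition by levels.} For a Borel set $A\subset[0,M]$, let $\Phi(A):=\max_{i\in\Ic_M}\int_Ai'$. We claim that
\begin{equation}\label{eq:levels}
F_M(y)=\int_{\min y}^{\max y}\Phi(\{y<z\})\,dz .
\end{equation}
For $i\in\Ic_M$, Fubini's theorem gives $\langle i,y\rangle=\int_{\min y}^{\max y}dz\int_{\{y<z\}}i'$. The left-hand side of \eqref{eq:levels} is therefore at most the right-hand side.

For the converse, let $|v|\le1$ be measurable and set $i:=\int_0^\cdot v$. For $g\in C^1([0,M])$, we have
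$$
\int gv+\int|g'|=g(M)i(M)+\int(|g'|-ig').
$$
The infimum over $g$ is $0$ if $i\in\Ic_M$ and $-\infty$ otherwise. The set of such $v$ is convex and weakly compact in $L^2$, so that the minimax theorem yields
$$
F_M(y)=\max_{|v|\le1}\inf_{g}\Big\{\int(g-y)v+\int|g'|\Big\}=\inf_g\Big\{\int|g-y|+\int|g'|\Big\}.
$$
As in Chan and Esedo\=glu \cite{CE}, the coarea formula turns the last bracket into
$$
\int_\R\Big(\mathrm{Leb}\big(\{y<z\}\triangle\{g<z\}\big)+\#\{g=z\}\Big)dz .
$$
For $i\in\Ic_M$, we have $\int_{\{g<z\}}i'\le\#\{g=z\}$, because $|i|\le1$ and $i(0)=i(M)=0$. Since $|i'|\le1$, the integrand above is at least $\Phi(\{y<z\})$. This proves \eqref{eq:levels}.

\emph{Step 2: one level.} Let $V$ start from $0$ and move at speed $1$ on $A$ and $-1$ outside $A$, with Skorokhod reflection at $\pm1$. Let $U(A):=\int_AV'$ be its total increase. For $i\in\Ic_M$, consider
$$
t\mapsto\int_{A\cap[0,t]}(i'-V')+\big(V(t)-i(t)\big)^+ .
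$$
Almost everywhere, its derivative is $(i'-1)\1_{\{V<i\}}$ on $A$ and $(-1-i')\1_{\{V>i\}}$ outside $A$. This function is thus non-increasing, which gives $\Phi(A)\le U(A)$. Conversely, one can follow $V$ until $|V(t)|=M-t$ and then go straight to $0$. This differs from $V$ during at most one unit of time, so that $\Phi(A)\ge U(A)-2$.

Set $U_z:=U(\{B<z\})$, and let $H_z$ be the event that $B$ hits $z$ before $M$. The integral $\int\P[H_z]dz$ is the mean range of $B$, which is $O(\sqrt M)$. Hence,
\begin{equation}\label{eq:Uz}
\E[F_M(B)]=\int_\R\E[U_z\1_{H_z}]\,dz+O(\sqrt M).
\end{equation}

\emph{Step 3: excursions.} Fix $z$, and let $B$ and $V$ run on $[0,\infty)$. Before $B$ hits $z$, $V$ increases by at most $1$. From that time on, we use as a clock the local time $L^z$, normalized as an occupation density. By It\^o's excursion theory, the time spent below $z$ minus the time spent above $z$ becomes a symmetric $\frac12$-stable process $\zeta$, with L\'evy measure $\frac12(2\pi|x|^3)^{-1/2}dx$. As $V$ is monotone during each excursion, it becomes the two-sided reflection $\tilde V$ of $\zeta$ in $[-1,1]$. Its total increase becomes a pure jump process $\tilde U$, with compensator $\int_0^\cdot k(\tilde V_s)ds$, where
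$$
k(v):=\frac12\int_0^\infty\frac{x\wedge(1-v)}{\sqrt{2\pi x^3}}\,dx=\sqrt{\frac{2(1-v)}{\pi}} .
$$

We use two known facts. First, the stationary probability of $\{\tilde V\ge v\}$ is the probability that $\zeta$, started from $0$, leaves $[v-1,v+1)$ upwards, see \cite{AAGP}. Second, a symmetric $\alpha$-stable process started from $x\in(-1,1)$ leaves this interval upwards with a probability equal to the distribution function of the $\mathrm{Beta}(\frac\alpha2,\frac\alpha2)$ law at $\frac{1+x}2$, see \cite{BGR}. Together, they show that $(1-\tilde V)/2$ has stationary law $\mathrm{Beta}(\frac14,\frac14)$. The stationary mean of $k(\tilde V)$ is therefore
$$
\frac2{\sqrt\pi}\,\frac{\Gamma(3/4)\Gamma(1/2)}{\Gamma(1/4)\Gamma(1)}=K .
$$

A jump of $\zeta$ below $-2$ sends $\tilde V$ to $-1$ from any position. The process $\tilde V$ is thus uniformly exponentially ergodic, the function $\chi(v):=\int_0^\infty(\E_v[k(\tilde V_s)]-K)ds$ is bounded, and $\tilde U_s-Ks+\chi(\tilde V_s)$ is a martingale. We stop it at $L^z_M$, which is an integrable stopping time of the time-changed filtration. The excursion that straddles $M$ contributes at most $2$ to $\tilde U$. We conclude that
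$$
\big|\E[U_z\1_{H_z}]-K\,\E[L^z_M]\big|\le C\,\P[H_z],
$$
with a universal constant $C$. It remains to insert this in \eqref{eq:Uz} and to use $\int L^z_Mdz=M$.
\end{proof}

\section{Upper bounds on the value function}\label{sec:upper}

We first observe that only the component $S$ of the price can be exploited.

\begin{Lemma}\label{lem:reduce}
For every strategy $\phi$,
$\big|\E^\phi[W_T]-\E^\phi\big[\sum_{n<T}I_n\xi_{n+1}\big]\big|\le CT$.
\end{Lemma}

\begin{proof}
Under any strategy, each exogenous message has conditional probability $\beta(m|X_n)$ given $\Fc_n$, so that $\Sc(X_n)$ has conditional probability $\beta(\Sc(X_n)|X_n)$. Since $D-\xi$ is constant on $\Sc(X_n)$, the conditional mean of $\hat P_{n+1}-\hat P_n-\xi_{n+1}$ is the same as under the prior, namely $0$. Moreover, a summation by parts and \eqref{eq:bounded} show that $|\sum_{n<T}I_n(w(X_{n+1})-w(X_n))|\le CT$. We conclude with \eqref{eq:bounded} again.
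\end{proof}

In particular, $\E^\phi[W_T]=O(T)$ whenever the next message has law $\beta(\cdot|X_n)$ given the trader's own information. This covers the reference strategy.

We shall use the entropy inequality: if $\Ent_\infty(\phi)\le h$ and $f\ge0$ is a function of the feed, then
\begin{equation}\label{eq:entropy}
\E^\phi[f]\le h+\log\E[e^f].
\end{equation}
For an event $A$ determined by the feed, the choice $f=\1_A\log(1/\P[A])$ gives
\begin{equation}\label{eq:entropyA}
\P^\phi[A]\le\frac{h+\log2}{\log(1/\P[A])}.
\end{equation}

The definition \eqref{eq:a} only constrains a mean. A priori, the trader could exceed the speed $a$ for some values of her secrets and compensate for it on others. The next lemma rules this out. It relies on the duality between undetectable deviations and scores based on public signals, which is familiar in contract theory, see e.g.\ \cite{Rahman}.

\begin{Lemma}\label{lem:speed}
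Fix $h\ge0$ and $\delta>0$. Let $A^\delta_{k,n}$ be the event that
$$
|I_t-I_s|\le a(t-s)+\delta n\quad\text{for all } k\le s\le t\le k+n .
$$
Then, $\P^\phi[A^\delta_{k,n}]\to1$ as $n\to\infty$, uniformly in $k\in\N$ and in $\phi$ such that $\Ent_\infty(\phi)\le h$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a public score.} Fix $L\ge1$. Let $\Omega_L$ be the finite set of feeds stopped at $\tau\wedge L$, and let $p$ be the prior law on $\Omega_L$. A pure strategy $s$ for these periods selects, after each history, a vertex of the simplex of admissible controls $u$. There are finitely many of them. Each one induces a law $q_s$ on $\Omega_L$ and a mean $e_s$ for $I_{\tau\wedge L}$. Any strategy is a mixture of pure ones, since all the randomization can be drawn in advance. Consider the linear program
$$
a_L:=\max\Big\{\sum_s\alpha_se_s:\ \alpha\ge0,\ \sum_s\alpha_sq_s=p\Big\}.
$$
It is feasible, by \eqref{eq:ref}, and its constraints force $\sum_s\alpha_s=1$. An invisible strategy for one cycle gives a feasible point. Conversely, a feasible point followed by the reference strategy is invisible. Hence, $|a_L-a\E[\tau]|\le C_0\E[(\tau-L)^+]$. By linear programming duality, there is $g:\Omega_L\to\R$ such that
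\begin{equation}\label{eq:dual}
\sum_\omega q_s(\omega)g(\omega)\ge e_s\ \text{ for all } s,\qquad\text{and}\qquad\E[g]=a_L .
\end{equation}
We fix $L$ so large that
$$
\hat g:=g+C_0(\tau-L)^+-(a+\delta/2)\tau
$$
satisfies $\E[\hat g]\le0$. Note that $\hat g$ is a function of the feed of one cycle.

\emph{Step 2: summation over cycles.} Finite entropy implies that the law of the feed is absolutely continuous with respect to $\P$, so that all cycles are finite. Let $k'$ be the first time from $k$ on at which $X=x_\circ$, and consider the $n$ cycles that follow $k'$. For the $l$-th one, let $\tau_l$, $g_l$ and $\hat g_l$ be the values of $\tau$, $g$ and $\hat g$, and let $\iota_l$ be the change of inventory over its first $\tau_l\wedge L$ periods. The change of inventory over this whole cycle is at most
$$
(a+\delta/2)\tau_l+(\iota_l-g_l)+\hat g_l .
$$
The variables $\iota_l-g_l$ are bounded. By \eqref{eq:dual}, they have non-positive conditional means under any strategy. By Doob's inequality, their largest sum over a (possibly empty) range of consecutive indices is $O(\sqrt n)$ in $L^2(\P^\phi)$. The same holds for the $\hat g_l$ in $L^2(\P)$, and $k'-k+\max_l\tau_l$ is also $O(\sqrt n)$ in $L^2(\P)$. The last two quantities are functions of the feed. By \eqref{eq:entropyA}, they are $o(n)$ in $\P^\phi$-probability, uniformly in $k$ and $\phi$.

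Any interval $[s,t]\subset[k,k+n]$ is made of consecutive whole cycles and of at most two pieces, of length at most $k'-k+\max_l\tau_l$. Hence, with a probability that tends to one uniformly, $I_t-I_s\le(a+\delta/2)(t-s)+\delta n/2$ for all such intervals. Applying this to the reflection of $\phi$ gives the lower bound on $I_t-I_s$.
\end{proof}

\begin{Proposition}\label{prop:upper}
Under the conditions of Theorem \ref{thm:horizon},
$$
\limsup_{T\to\infty}\frac{\val(T,\infty,h)}{T^{3/2}}\le a\sigma\Psi(h)
\qquad\text{and}\qquad
\limsup_{I^*\to\infty}\ \limsup_{T\to\infty}\frac{\val(T,I^*,0)}{T\sqrt{I^*}}\le K\sigma\sqrt a .
$$
\end{Proposition}

\begin{proof}
\emph{Step 1: no inventory limit.} Let $\Ent_\infty(\phi)\le h$. For $t\in[0,1]$, set $i(t):=I_{tT}/T$ and $y(t):=S_{tT}/\sqrt T$. By Lemma \ref{lem:reduce},
$$
\E^\phi[J_T]\le\E^\phi\big[T^{3/2}\langle i,y\rangle-\kappa T^2i(1)^2\big]+CT .
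$$
We have $|\langle i,y\rangle|\le2C_0\|y\|$. Moreover, $\E^\phi[\|y\|^2]\le C(1+h)$ by \eqref{eq:entropy} and Remark \ref{rem:S}.

For $\delta\ge0$, let $\Kc_\delta$ be the compact set of $C_0$-Lipschitz paths such that $i(0)=0$, $|i(1)|\le\delta$ and $|i(t)-i(s)|\le a|t-s|+\delta$ for all $s,t$. Set $G_\delta(y):=\max_{\Kc_\delta}\langle\cdot,y\rangle$. This functional is non-negative and $2C_0$-Lipschitz. By compactness, it decreases to $G_0=aF_1$ as $\delta\downarrow0$.

Fix $\delta>0$. On $\{|i(1)|>\delta\}$, the bracket above is at most
$$
2C_0T^{3/2}\|y\|-\kappa\delta^2T^2\le C_0^2\,T\|y\|^2/(\kappa\delta^2).
$$
The complement of $A^\delta_{0,T}$ contributes $o(T^{3/2})$, by Lemma \ref{lem:speed} and the Cauchy--Schwarz inequality. On the remaining event, $i\in\Kc_\delta$. Using \eqref{eq:entropy}, we get, for all $t>0$ and uniformly in $\phi$,
$$
T^{-3/2}\E^\phi[J_T]\le\E^\phi[G_\delta(y)]+o(1)\le\frac{h+\log\E[e^{tG_\delta(y)}]}{t}+o(1).
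$$
By Remark \ref{rem:S}, the last expectation converges to $\E[e^{tG_\delta(\sigma B)}]$ as $T\to\infty$. This in turn tends to $\E[e^{ta\sigma\Xi}]$ as $\delta\downarrow0$. Minimizing over $t$ gives the first bound.

\emph{Step 2: inventory limit.} Let $\phi$ be invisible, and let $\hat I$ be the projection of $I$ on $[-I^*,I^*]$. Since $(I_n-\hat I_n)\xi_{n+1}-\kappa(I_n-\hat I_n)^2\le C$, Lemma \ref{lem:reduce} gives
$$
\E^\phi[J_T]\le\E^\phi\Big[\sum_{n<T}\hat I_n\xi_{n+1}\Big]+CT .
$$
Fix an integer $M$ and cut $[0,T]$ into windows of length $MI^*$. The contribution of the last incomplete window is bounded independently of $T$. On a window that starts at $k$, set
$$
i(t):=\hat I_{k+tI^*}/I^*,\qquad y(t):=(S_{k+tI^*}-S_k)/\sqrt{I^*},\qquad t\in[0,M].
$$
The sum over this window is at most $(I^*)^{3/2}\langle i,y\rangle+CMI^*$.

We now let $\Kc_\delta$ be the set of $C_0$-Lipschitz paths on $[0,M]$ such that $|i|\le1$ and $|i(t)-i(s)|\le a|t-s|+\delta$, and we define $G_\delta$ accordingly. By Lemma \ref{lem:speed}, $\P^\phi[i\in\Kc_\delta]\to1$ as $I^*\to\infty$, uniformly in $k$ and $\phi$. Since the feed has law $\P$ and the state space is finite, Remark \ref{rem:S} shows that $\E^\phi[\|y\|^2]$ is bounded and that $\E^\phi[G_\delta(y)]\to\sigma\E[G_\delta(B)]$, uniformly as well. The double upper limit in the statement is thus at most $\sigma\E[G_\delta(B)]/M$. Letting $\delta\downarrow0$, it is at most $\sigma\E[G_0(B)]/M$.

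It remains to pin the endpoints. Given $i\in\Kc_0$, project $i(t)$ on the interval of radius $a(t\wedge(M-t))$ around $0$. The new path is $a$-Lipschitz, vanishes at $0$ and $M$, and differs from $i$ only within a distance $1/a$ of these two points. This changes $\langle i,y\rangle$ by at most $5\|y\|$. By Brownian scaling and Proposition \ref{prop:FM},
$$
\E[G_0(B)]\le a^{-1/2}\,\E[F_{aM}(B)]+O(\sqrt M)=K\sqrt a\,M+O(\sqrt M).
$$
We conclude by letting $M\to\infty$.
\end{proof}

\section{Approximate optimal controls}\label{sec:lower}

In this section, we assume that $a,\sigma>0$, and we fix $0<\alpha<a'<a$ and $0<\sigma'<\sigma$. We first show that, within a cycle, the trader can tilt the feed and choose the drift of her inventory separately.

\begin{Lemma}\label{lem:cycle}
Fix $L\ge1$ and set $H:=S_{\tau\wedge L}$. There is $t_1>0$ such that, for all $|t|\le t_1$ and $|e|\le a'$, there is a strategy $\phi$ for one cycle under which the feed has density $1+tH$ with respect to the prior, and $\E^\phi[I_\tau]=e\,\E[\tau]$.
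\end{Lemma}

\begin{proof}
The trader draws $l$ uniformly in $\{1,\dots,L\}$ and plays the reference strategy, except in the $l$-th period if the cycle is not over. In that period, if the state is $x$, she multiplies each probability $u(m)$ of \eqref{eq:ref} by $1+Ls\,\xi(x,m)/\theta$. This is admissible for $|s|$ small, because $\beta(0|x)>0$.

Given $l$ and the feed before this period, each order of $\Oc(x)$ is hers with probability $\theta$. Hence, each new order and each cancellation $m$ has conditional probability $\beta(m|x)(1+Ls\,\xi(x,m))$. The same formula holds for the exogenous messages, on which $\xi$ vanishes. It then holds for $m=0$, since $\sum_m\beta(m|x)\xi(x,m)=0$. By Remark \ref{rem:ref}, the feed has density $1+Ls\,\xi_l\1_{\{l\le\tau\}}$ given $l$. Averaging over $l$ gives the density $1+sH$. For $|s|$ small, it is at most $2$, so that the mean of $I_\tau$ is at most $2C_0\E[\tau]$ in absolute value.

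Choose $a''\in(a',a)$ and $p\in(0,1)$ such that $(1-p)a''-2C_0p\ge a'$. By mixing an almost optimal strategy in \eqref{eq:a} with its reflection, one obtains invisible strategies with any mean speed in $[-a'',a'']$. With probability $p$, the trader plays the above strategy with $s=t/p$. Otherwise, she plays an invisible strategy whose speed makes the overall mean of $I_\tau$ equal to $e\,\E[\tau]$. This is possible by the choice of $p$.
\end{proof}

We next group cycles into \emph{episodes}, each of which encodes one secret sign. An episode lasts until this sign has almost been revealed by the feed. This is what allows a small trader to control the whole of the volatility $\sigma$.

\begin{Lemma}\label{lem:episode}
There exist a stopping time $\Theta\ge1$ of the feed, a function $Y$ of the feed up to $\Theta$, and constants $\ell,\mu>0$, with the following properties. We have $X_\Theta=x_\circ$, $|Y|\le1$ and $\mu\ge\sigma'\sqrt\ell$, and $\Theta$ has moments of all orders under $\P$. For all $b\in\{-1,1\}$ and $|e|\le a'$, there is a strategy $\phi$ under which the feed up to $\Theta$ has density $1+bY$ with respect to the prior, and
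$$
\E^\phi[\Theta]=\ell,\qquad\E^\phi[P_\Theta-P_0]=b\mu,\qquad\E^\phi[I_\Theta]=e\ell .
$$
\end{Lemma}

\begin{proof}
We have $P_\tau-P_0=\hat P_\tau-\hat P_0$. By Remark \ref{rem:S}, this variable and $H=S_{\tau\wedge L}$ are centered under $\P$, and
$$
\E[H(P_\tau-P_0)]=\E[H^2]=\E\Big[\sum_{n\le\tau\wedge L}\xi_n^2\Big]=:s_L^2 .
$$
As $L\to\infty$, $s_L^2$ increases to $\sigma^2\E[\tau]$. We fix $L$ and $\rho\in(0,1)$ such that $\rho s_L\ge\sigma'\sqrt{\E[\tau]}$.

Let $H_k$ be the value of $H$ in the $k$-th cycle, and set $Z_k:=H_1+\dots+H_k$. For $R>0$, let $N$ be the first $k$ such that $|Z_k|\ge R$, let $\Theta$ be the end of the $N$-th cycle, and set $Y:=\rho Z_N/R$. Under $\P$, $N$ has an exponential tail and $\Theta$ has moments of all orders. As $H$ is bounded, we can take $R$ so large that $|Y|\le1$ and $\rho/(R(1-\rho))\le t_1$.

For $k<N$, the trader plays in the cycle $k+1$ the strategy of Lemma \ref{lem:cycle}, with parameters $e$ and
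$$
t=\frac{b\rho}{R+b\rho Z_k},\qquad\text{so that}\qquad 1+tH_{k+1}=\frac{R+b\rho Z_{k+1}}{R+b\rho Z_k}.
$$
These densities telescope to $1+bY$ on $\{N<\infty\}$. Since $\E[Y]=0$, the episode ends almost surely under $\P^\phi$ too.

Under the reflection, $N$ and $\Theta$ are even while $Y$ is odd. Hence, $N$ and $\Theta$ have the same means under $\P^\phi$ as under $\P$. Wald's identities give
$$
\ell:=\E[\Theta]=\E[N]\E[\tau],\qquad \E^\phi[I_\Theta]=e\ell,\qquad\E[Z_N(P_\Theta-P_0)]=s_L^2\,\E[N]=\E[Z_N^2]\ge R^2 .
$$
Therefore, $\E^\phi[P_\Theta-P_0]=b\mu$, where $\mu:=\rho s_L^2\E[N]/R\ge\rho s_L\sqrt{\E[N]}\ge\sigma'\sqrt\ell$.
\end{proof}

We can now describe the full strategy. Set $A:=\alpha\ell$. At time $0$, the trader secretly draws a sequence of signs $b=(b_k)_{k\ge1}$ with law $\nu$. From the whole of this sequence, she computes a \emph{plan} $(d_k)_{k\ge0}$ such that
\begin{equation}\label{eq:plan}
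d_0=0,\qquad|d_k-d_{k-1}|\le1,\qquad A|d_k|\le I^* .
\end{equation}
She then plays successive episodes. Let $T_k$ be the end of the $k$-th one, with $T_0:=0$. Let $\Theta_k:=T_k-T_{k-1}$ be its length and $\Delta_k:=I_{T_k}-Ad_k$ the tracking error. In the $k$-th episode, she uses Lemma \ref{lem:episode}, with fresh randomization, with the sign $b_k$ and with the speed
$$
e_k:=\alpha(d_k-d_{k-1})-(a'-\alpha)\,\mathrm{sign}(\Delta_{k-1})\in[-a',a'].
$$
We let $\nu_\circ$ be the law of independent fair signs, and we set $k_T:=\min\{k:T_k\ge T\}$.

\begin{Lemma}\label{lem:track}
This strategy $\phi$ satisfies $\Ent_\infty(\phi)\le\Ent(\nu|\nu_\circ)$. In particular, it is invisible if $\nu=\nu_\circ$. Moreover, for all $T\ge1$,
$$
\E^\phi[J_T]\ge\mu A\,\E^\phi\Big[\sum_{k=1}^{k_T}d_{k-1}b_k\Big]-C\,\E^\phi[d_{k_T-1}^2]-CT,
$$
where $C$ depends neither on $\nu$ nor on the plan.
\end{Lemma}

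\begin{proof}
Given $\Fc_{T_{k-1}}$, which contains $b$, the feed of the $k$-th episode has density $1+b_kY$, whatever $e_k$ is. Given $b$, the feeds of the episodes are thus independent, with these densities. This defines a kernel from sequences of signs to feeds, which depends neither on $\nu$ nor on the plan. It maps $\nu_\circ$ to $\P$, because $\frac12(1+Y)+\frac12(1-Y)=1$. Relative entropy cannot increase under a kernel, which proves the first claim.

Given $\Fc_{T_{k-1}}$, the moments of $\Theta_k$ are bounded by constants. The increment $\Delta_k-\Delta_{k-1}$ has conditional mean $-c\,\mathrm{sign}(\Delta_{k-1})$, with $c:=(a'-\alpha)\ell$, and a bounded conditional third moment. By Taylor's formula,
$$
\E^\phi\big[|\Delta_k|^3-|\Delta_{k-1}|^3\,\big|\,\Fc_{T_{k-1}}\big]\le-3c\Delta_{k-1}^2+C(1+|\Delta_{k-1}|)\le-c\Delta_{k-1}^2+C .
$$
Summing over $k$, we obtain
\begin{equation}\label{eq:tracking}
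\sum_{k=1}^T\E^\phi[\Delta_{k-1}^2+\Theta_k^2]\le CT .
\end{equation}

By \eqref{eq:bounded}, the gain over the $k$-th episode differs from $I_{T_{k-1}}(P_{T_k}-P_{T_{k-1}})$ by at most $C\Theta_k^2$. By \eqref{eq:plan}, the running penalty over this episode is at most $\kappa\Theta_k(|\Delta_{k-1}|+C_0\Theta_k)^2$. Given $\Fc_{T_{k-1}}$, the mean of the gain minus the penalty is therefore at least
$$
\mu A\,d_{k-1}b_k-C(1+\Delta_{k-1}^2).
$$
Since $\{k\le k_T\}\in\Fc_{T_{k-1}}$ and $k_T\le T$, we can sum these bounds up to $k_T$ and use \eqref{eq:tracking}. Finally,
$$
|W_{T_{k_T}}-W_T|+\kappa I_T^2\le C\big(d_{k_T-1}^2+\Delta_{k_T-1}^2+\Theta_{k_T}^2\big),
$$
and the last two terms have a mean at most $CT$, by \eqref{eq:tracking} again.
\end{proof}

\begin{Proposition}\label{prop:lower}
Under the conditions of Theorem \ref{thm:horizon},
$$
\liminf_{T\to\infty}\frac{\val(T,\infty,h)}{T^{3/2}}\ge a\sigma\Psi(h).
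$$
Moreover, there are invisible strategies $\phi(I^*)$, which do not depend on $T$, such that
$$
\liminf_{I^*\to\infty}\ \liminf_{T\to\infty}\frac{\E^{\phi(I^*)}[J_T]}{T\sqrt{I^*}}\ge K\sigma\sqrt a .
$$
\end{Proposition}

\begin{proof}
For integers $r,M\ge1$, let $B^r$ be the piecewise linear path on $[0,M]$ such that $B^r(k/r)=(b_1+\dots+b_k)/\sqrt r$. Let $i\in\Ic_M$ attain $F_M(B^r)$, and set $d_k:=r\,i(k/r)$ for $k\le Mr$. Then, $d_0=d_{Mr}=0$, $|d_k-d_{k-1}|\le1$, $|d_k|\le r$, and
\begin{equation}\label{eq:block}
\sum_{k=1}^{Mr}d_{k-1}b_k\ge r^{3/2}F_M(B^r)-Mr .
\end{equation}

\emph{Step 1: no inventory limit.} Fix $\varepsilon\in(0,1)$ and $t\ge0$. Take $M=1$, $r:=\lfloor(1-\varepsilon)T/\ell\rfloor$, and $d_k:=0$ for $k>r$. Let $\nu$ have a density proportional to $e^{tF_1(B^r)}$ with respect to $\nu_\circ$. Under $\nu_\circ$, $B^r$ converges in law to $B$, and $\|B^r\|$ has uniformly Gaussian tails. Hence, as $T\to\infty$,
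$$
\int F_1(B^r)\,d\nu\to\Lambda'(t)\qquad\text{and}\qquad\Ent(\nu|\nu_\circ)\to\eta(t):=t\Lambda'(t)-\Lambda(t).
$$
Given $b$, the lengths $\Theta_k$ are independent, with mean $\ell$ and bounded variances. By Chebyshev's inequality, $\P^\phi[T_r\ge T]=O(1/T)$. On $\{T_r<T\}$, the sum in Lemma \ref{lem:track} is the one in \eqref{eq:block}, and $d_{k_T-1}=0$. On the complement, all the terms involved are $O(T^2)$. Since $\mu A\ge\alpha\sigma'\ell^{3/2}$, we obtain
$$
\liminf_{T\to\infty}T^{-3/2}\,\E^\phi[J_T]\ge\alpha\sigma'(1-\varepsilon)^{3/2}\Lambda'(t).
$$

If $h=0$, we take $t=0$. The strategy is then invisible, and $\Lambda'(0)=\Psi(0)$. Let now $h>0$. The function $\eta$ is continuous and strictly increasing, with $\eta(0)=0$. It is unbounded, because $\eta(t)\ge\Lambda'(t)-\Lambda(1)$ by convexity, while $\Lambda'(t)\to\infty$ since $\Xi$ is unbounded. Let $t_h$ solve $\eta(t_h)=h$. For $t<t_h$, the strategy satisfies the entropy constraint when $T$ is large. As $t\uparrow t_h$,
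$$
\Lambda'(t)\to\Lambda'(t_h)=\frac{h+\Lambda(t_h)}{t_h}\ge\Psi(h).
$$
In both cases, it remains to let $\varepsilon\downarrow0$, $\alpha\uparrow a$ and $\sigma'\uparrow\sigma$.

\emph{Step 2: inventory limit.} Fix $M$, and take $\nu=\nu_\circ$ and $r:=\lfloor I^*/A\rfloor$, for $I^*\ge A$. We apply the above construction of the plan to each successive block of $Mr$ signs. The plan satisfies \eqref{eq:plan}, and the strategy is invisible and does not depend on $T$. The sums of $d_{k-1}b_k$ over the blocks are i.i.d., each term is bounded by $r$, and $k_T/T\to1/\ell$ almost surely, with $k_T/T\le1$. By Lemma \ref{lem:track}, \eqref{eq:block} and the law of large numbers,
$$
\liminf_{T\to\infty}\frac{\E^\phi[J_T]}{T}\ge\frac{\mu A}{\ell}\,\frac{\sqrt r}{M}\int F_M(B^r)\,d\nu_\circ-C .
$$
We have $\mu\sqrt A/\ell\ge\sigma'\sqrt\alpha$. After division by $\sqrt{I^*}$, the lower limit of the right-hand side as $I^*\to\infty$ is thus at least $\sigma'\sqrt\alpha\,\E[F_M(B)]/M$. By Proposition \ref{prop:FM}, this tends to $K\sigma\sqrt a$ as $M\to\infty$, $\alpha\uparrow a$ and $\sigma'\uparrow\sigma$. A diagonal choice of these parameters defines $\phi(I^*)$.
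\end{proof}

\section{Conclusion}

In a finite, irreducible and symmetric Queue-Reactive book with $a,\sigma>0$, all the statistics of the prior can be retrieved exactly while one participant earns, from the price moves she has planned, a gain per period that grows like $\sqrt{I^*}$. The validation proposed in \cite{BBEM} therefore cannot, by itself, certify that a simulated market is free of manipulation. Neither can any other test on the anonymous feed, however long the sample. Detection requires data on the owners of the orders or on their positions.

Our results are asymptotic, and we have not estimated $a$ for a real asset. They also rely on a crowd that keeps its behavior, on inventory limits enforced by a penalty, and on the possibility for the trader's orders to meet each other. Whether the same laws hold with a hard inventory limit, with self-trade prevention, or against participants who learn from their own executions remains open.

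\end{document}
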